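\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{ex}{Example}

\newcommand{\T}{\mathcal{T}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\HRes}{\mathit{HRes}^P_{\succ}}
\newcommand{\con}{\mathrel{\|}}

\title{Predicate Elimination by Constrained Ordered Resolution\\
{\large (a Short Proof without Model Construction)}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Peuter, Marohn and Sofronie-Stokkermans eliminate a predicate $P$ from a set
$N$ of constrained clauses by saturating $N$ under ordered resolution, up to
redundancy. They show that the resulting $P$-free clauses are equivalent to
$\exists P\,N$ modulo the background theory. We give a short proof of this
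theorem. By propositional compactness we choose an interpretation of $P$ whose
least false instance is as large as possible, and then we change it at one
tuple. The theory is arbitrary and the saturation may be infinite. As in the
original proof, literals with $P$ are ordered above background literals, and
ground instances may use additional constants to name the elements of a model.
Examples show that neither convention can be dropped.
\end{abstract}

\section{Introduction}

Questions about graph classes in wireless network theory lead to formulae
$\exists P\,N$, where $N$ is a set of clauses and all symbols except $P$ belong
to a background theory $\T$. Peuter, Marohn and
Sofronie-Stokkermans~\cite{PMS} remove the quantifier by saturating $N$ in an
ordered resolution calculus $\HRes$. Their method rests on the following
theorem \cite[Theorem~11 and Corollary~12]{PMS}: a model of $\T$ expands to a
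model of $N$ exactly when it satisfies the $P$-free clauses of the saturation.
This theorem is our subject; the locality results of~\cite{PMS} are
independent of it.

The proof in~\cite{PMS} well-orders the given model, transfers saturation to
the instances over its elements, and outlines the model construction of
Bachmair and Ganzinger~\cite{BG}. Written out, this construction has three
parts. A candidate model is defined by transfinite recursion over the clauses.
Invariants show that later stages do not undo earlier ones. Finally, a least
counterexample to the candidate is refuted.

We show that the first two parts can be replaced by a single extremal choice.
The contributions are as follows.
\begin{itemize}
\item We prove the theorem without a candidate model, productive clauses or
invariants, and without well-ordering the given structure. One lemma takes care
of redundancy, deleted clauses and equality. Apart from elementary facts on
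unifiers and multiset orderings, we use only propositional compactness. No
completeness theorem for any calculus is assumed.
\item We state two conventions used in the proof in~\cite{PMS}, one on the
ordering and one on ground instances, and show that the theorem fails if either
is omitted.
\end{itemize}

\noindent\emph{Related work.}
Resolution was applied to second-order quantifier elimination by Gabbay and
Ohlbach in the SCAN algorithm~\cite{GO}. The corresponding use of hierarchic
superposition was observed in~\cite{BGW}; the completeness proofs for that
calculus \cite{BGW,BW} rely on model construction. Achammer, Hetzl and
Schmidt~\cite{AHS} give a new correctness proof for SCAN by computing
witnesses. It concerns terminating derivations and specific redundancy
criteria, such as subsumption. Explicit models for saturated sets of
constrained Horn clauses are obtained in~\cite{BLW}.

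Refutational completeness of resolution has several other proofs.
Bezem~\cite{Bezem} uses Zorn's lemma, and Socher-Ambrosius~\cite{SA} adapts his
argument to ordered resolution with redundancy. Closest to ours in spirit are
the proofs by compactness and semantic trees of Kowalski and Hayes~\cite{KH}
and of Goubault-Larrecq and Jouannaud~\cite{GLJ}: the two clauses that we
resolve play the role of the clauses at two sibling failure nodes. We take our
extremum in the clause ordering that also defines redundancy, and so need
neither a tree nor a measure on trees.

The individual devices below are known. Least false clauses and instances built
from least terms come from the Bachmair--Ganzinger method \cite{BG,BGW}.
Flipping one atom and inspecting a resolvent is the standard justification for
removing blocked clauses \cite{Kullmann,KSSTB,KS}. What we offer is their
combination into a direct proof of the elimination theorem.

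\medskip
\noindent\emph{Structure of the paper.}
Section~\ref{motivation} shows the idea on an example, and
Section~\ref{prelim} fixes the definitions. The whole proof is in
Section~\ref{soqe}. Section~\ref{entailment} draws the consequence for
entailment, and Section~\ref{conclusions} notes the limits of the argument.

\section{Motivation}\label{motivation}

Two of the kinds of axioms used for graph classes in~\cite{PMS} are
\[
\pi^i(u,v)\rightarrow E(u,v)
\qquad\text{and}\qquad
\pi^e(u,v)\rightarrow\neg E(u,v).
\]
The first requires an edge and the second forbids one. Suppose that exactly one
pair $(a,b)$ satisfies both $\pi^i$ and $\pi^e$. List the instances of the
axioms pair by pair, with the requirement before the prohibition, and test an
edge relation against the list until it first fails.

A relation that survives as long as possible contains $(a,b)$ and fails at the
prohibition of that edge. If we remove $(a,b)$, it fails earlier, at the
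requirement. These two instances are the premises of the resolution step that
exposes the conflict. We shall see that a longest surviving relation, changed
at one tuple, always points to a suitable inference.

\section{Constrained clauses and redundancy}\label{prelim}

Let $\T$ be a theory over a many-sorted signature $\Pi$, given by axioms or by
a class of models. Let $P$ be a predicate symbol outside $\Pi$. Literals with
$P$ are \emph{$P$-literals}, and all others are \emph{background literals}.
Clauses are finite multisets of literals, read as universally closed
disjunctions. A \emph{constrained $P$-clause} is a clause over $\Pi$ and $P$ in
which all arguments of $P$ are variables. In~\cite{PMS} it is written
$\phi\con C$, where $C$ consists of the $P$-literals and $\phi$ is the negation
of the remaining part. Every clause can be given this form by variable
abstraction.

\medskip
\noindent\textbf{Instances.}
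Fix a set $H$ of ground terms built from $\Pi$ and from fresh constants. An
\emph{instance} of a clause is obtained by substituting terms of $H$ for its
variables. We say that $H$ \emph{suffices} for a $\Pi$-structure $\A$ if, for
any finitely many elements of $\A$, the fresh constants can be interpreted so
that each of these elements is the value of a term in $H$.

If $H$ contains infinitely many fresh constants of each sort, then it suffices
for every structure. It also suffices for $\A$ if it consists of one constant
for each element of $\A$, which is the choice made in the proof in~\cite{PMS}.

\medskip
\noindent\textbf{Ordering.}
Let $\succ$ be a well-founded term ordering that is total on ground terms,
compatible with contexts and stable under substitutions. It is extended to
literals and clauses in the usual way, with $P$-literals on top. We use the
following properties.
\begin{itemize}
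\item[(O1)] Ground terms and ground literals are well-ordered. Ground clauses
are compared by the multiset extension, so they are well-ordered too.
\item[(O2)] The literal ordering is stable under substitutions. A ground
literal decreases when a subterm is replaced by a smaller one.
\item[(O3)] Ground $P$-literals are larger than ground background literals.
They are compared by their atoms first, and $\neg p$ is the immediate successor
of the atom $p$.
\end{itemize}

\noindent\textbf{The calculus.}
With the constraints written as part of the clauses, $\HRes$ consists of
resolution and factorization:
\[
\frac{P(\bar x)\vee C\qquad \neg P(\bar y)\vee D}{(C\vee D)\sigma}
\qquad\qquad
\frac{P(\bar x)\vee P(\bar y)\vee C}{(P(\bar x)\vee C)\sigma}
\]
Premises are renamed apart, and $\sigma$ is a most general unifier of $\bar x$
and $\bar y$. After $\sigma$ is applied, each displayed literal must be maximal
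among the $P$-literals of its premise. The positive literal resolved upon must
be strictly maximal.

A \emph{ground inference} applies one of these rules to ground clauses, with
identical displayed atoms and the same maximality conditions. It is an
\emph{instance} of an inference if it arises from it by applying $\sigma$ and
then substituting terms of $H$.

\medskip
\noindent\textbf{Redundancy.}
Let $U$ be a set of clauses and $K$ a ground clause. A ground clause
\emph{follows below $K$} if it is entailed, modulo $\T$, by instances of
clauses in $U$ that are smaller than $K$. Redundancy with respect to $U$ is
defined as follows.
\begin{itemize}
\item An instance $K$ is redundant if it follows below $K$.
\item A ground inference is redundant if one of its premises is redundant, or
its conclusion follows below its largest premise.
\item A clause or an inference is redundant if all its instances are.
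\end{itemize}
Whatever is redundant under one of the criteria $\mathcal R$ admitted
in~\cite{PMS} is redundant in this sense.

We call $N^*$ a \emph{saturation} of $N$ if there is a set $U\supseteq N\cup N^*$
of constrained $P$-clauses such that
\begin{itemize}
\item[(S1)] $N\models_{\T}U$;
\item[(S2)] every clause in $U\setminus N^*$ is redundant with respect to $U$;
\item[(S3)] every inference with premises in $N^*$ is redundant with respect
to $U$.
\end{itemize}
This covers the saturated limit of any finite or infinite derivation that adds
conclusions and deletes redundant clauses. Take for $U$ the set of all clauses
occurring in the derivation; then (S1) holds because both rules are sound.

\section{Second-order quantifier elimination}\label{soqe}

Let $N^*$ be a saturation of $N$, let $U$ be as above, and let $G$ be the set
of all instances of clauses in $U$. For the lemma, fix a model $\A$ of $\T$ and
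an interpretation of the fresh constants in $\A$. By a \emph{relation} we mean
a possible interpretation of $P$ in $\A$. A relation $R$ gives every ground
clause a truth value. If some clause of $G$ is false under $R$, we denote the
least one by $m(R)$.

\begin{lem}\label{least}
Whenever $m(R)$ is defined, the following hold.
\begin{itemize}
\item[(a)] $m(R)$ is not redundant, and it is an instance of a clause in $N^*$.
\item[(b)] Each argument of $P$ in $m(R)$ is the least term of $H$ with its
value.
\item[(c)] If all premises of a ground inference are values of $m$, and $m(R)$
is the largest premise, then the conclusion is true under $R$.
\end{itemize}
\end{lem}

\begin{proof}
All clauses of $G$ smaller than $m(R)$ are true under $R$. Hence so is every
clause that follows below $m(R)$.

(a) Being false under $R$, the clause $m(R)$ does not follow below itself. By
(S2), any clause of $U$ of which it is an instance lies in $N^*$.

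(b) The argument is the term substituted for some variable. Substituting a
smaller term of $H$ with the same value would give an instance that is still
false under $R$ and is smaller by (O1) and (O2).

(c) By (a), the premises arise from clauses of $N^*$, renamed apart, by one
substitution $\theta$. It unifies the two atoms concerned, so it factors
through their most general unifier $\sigma$. The maximality conditions hold
after applying $\sigma$, since by (O2) a violation would persist under
$\theta$. Thus the ground inference is an instance of an inference from $N^*$,
and it is redundant by (S3). By (a) no premise is redundant, so the conclusion
follows below $m(R)$.
\end{proof}

\begin{thm}[Peuter, Marohn and Sofronie-Stokkermans]\label{main}
Let $N$ be a set of constrained $P$-clauses, and let $N^*$ be a saturation of
$N$ for an ordering with (O1)--(O3). Let $N^*_0$ consist of the clauses of
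$N^*$ without $P$. Let $\A$ be a model of $\T$ for which $H$ suffices (any
model, if $H$ has infinitely many fresh constants of each sort). Then the
following are equivalent:
\begin{itemize}
\item[(1)] $\A\models N^*_0$.
\item[(2)] Some expansion $\B$ of $\A$ by an interpretation of $P$ satisfies
$N$.
\end{itemize}
\end{thm}

\begin{proof}
By (S1), (2) implies (1). Suppose that (1) holds and (2) fails.

\medskip
\noindent\emph{Step 1: Choose $R$ with $m(R)$ largest.}
Once its variables and constants have values in $\A$, a clause is a
propositional formula in the unknowns ``$\bar a\in R$'', one for each tuple
$\bar a$. Propositional compactness says that a set of such formulae is
satisfiable if all its finite subsets are. So finitely many clauses of $N$,
under finitely many assignments, already exclude every relation. Interpret the
fresh constants so that all elements used in these assignments are values of
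terms in $H$. Then a finite subset of $G$ is satisfied by no relation, and $m$
is defined everywhere.

By (O1) there is therefore a least $K\in G$ such that no relation satisfies
$\{C\in G\mid C\preceq K\}$. Every finite subset of $\{C\in G\mid C\prec K\}$
is satisfiable, so by compactness some relation $R$ satisfies this whole set.
Thus
\[
m(R)=K,\qquad\text{and}\qquad m(R')\preceq K\ \text{ for every relation }R'.
\]

\noindent\emph{Step 2: Change $R$ at one tuple.}
By (1) and Lemma~\ref{least}(a), the false clause $K$ contains $P$. By (O3),
its largest literal $L$ has an atom $p=P(\bar t)$. Let $R'$ differ from $R$
exactly at the tuple denoted by $\bar t$, and put $K'=m(R')$. By
Lemma~\ref{least}(b), applied to $K$ and to $K'$, any $P$-atom of $K'$ that
refers to this tuple is $p$ itself.

The literal $L$ is true under $R'$, so it does not occur in $K'$. Hence
$K'\neq K$, which gives $K'\prec K$. So $K'$ is true under $R$ and false under
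$R'$, and it must contain the complement of $L$. Since $K'\prec K$, no literal
of $K'$ exceeds $L$. By (O3), it follows that $L=\neg p$ and that $p$ is the
largest literal of $K'$. Write
\[
K'=p\vee C,\qquad K=\neg p\vee D.
\]

\noindent\emph{Step 3: Apply one rule.}
If $p$ occurs in $C$, factorization derives $C$ from $K'=m(R')$. As $C$ is
false under $R'$, this contradicts Lemma~\ref{least}(c).

Otherwise $p$ is strictly maximal in $K'$, and resolution derives $C\vee D$
from $K'$ and the larger premise $K=m(R)$. The clause $C$ contains neither $p$
nor $\neg p$, so it is false under $R$ as well as under $R'$. Since $D$ is also
false under $R$, this again contradicts Lemma~\ref{least}(c).
\end{proof}

The conventions on $H$ and on the position of the $P$-literals enter
\cite{PMS} through the proof of the theorem. The following examples, both with
$\T$ the class of all $\Pi$-structures, show that the statement needs them.

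\begin{ex}
Let $\Pi$ have one sort and a single constant $c$, and take $H=\{c\}$. Let
$N=\{P(x),\ y=c\vee\neg P(y)\}$. The only instance of the second clause is a
tautology, hence redundant. So $N$ is a saturation of itself, and $N^*_0$ is
empty. But no structure with two elements expands to a model of $N$.
\end{ex}

\begin{ex}
Let $Q$ be a background predicate whose literals are larger than all
$P$-literals. Let $N=\{\neg Q(x)\vee P(x),\ \neg P(y)\vee\neg P(y)\}$. Every
ground inference from instances of $N$ has a conclusion
$\neg Q(t)\vee\neg P(t)$. This is entailed by the smaller premise
$\neg P(t)\vee\neg P(t)$, so the inference is redundant. Again $N$ is a
saturation of itself with $N^*_0$ empty, although $\exists P\,N$ is equivalent
to $\forall x\,\neg Q(x)$.
\end{ex}

\section{Checking entailment}\label{entailment}

The reduction of second-order entailment to first-order entailment, which
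\cite{PMS} uses to compare graph classes, follows at once.

\begin{cor}
Let $H$ contain infinitely many fresh constants of each sort. Let $N$ and $M$
be sets of constrained $P$-clauses with saturations $N^*$ and $M^*$, for an
ordering with (O1)--(O3).
\begin{itemize}
\item[(1)] If $N^*_0$ is finite, its conjunction is a universal $\Pi$-formula
equivalent to $\exists P\,N$ modulo $\T$.
\item[(2)] $\exists P\,N\models_{\T}\exists P\,M$ if and only if
$N^*_0\models_{\T}M^*_0$.
\end{itemize}
\end{cor}

\begin{proof}
By Theorem~\ref{main}, $\exists P\,N$ and $N^*_0$ hold in the same models of
$\T$, and so do $\exists P\,M$ and $M^*_0$.
\end{proof}

\section{Conclusions}\label{conclusions}

We derived the elimination theorem for $\HRes$ by comparing two relations that
differ at one tuple. Both interpret $P$ in the given model, so the background
theory and the laws of equality hold throughout.

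The argument shows that a suitable interpretation of $P$ exists but does not
describe one. For explicit witnesses, constructions such as those in
\cite{BG,AHS,BLW} remain necessary. We also used that the largest literal of a
clause is always eligible for an inference. This is true in $\HRes$, but not in
calculi with selection functions, which we have not treated.

\end{document}
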